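# Cross-Validation at the Full Sample Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation compares estimators on fewer observations than will finally be used. Partitioned cross-validation corrects for this through a known rescaling law. This paper treats $K$ arbitrary density estimators, with no such law, under mean integrated squared error. A method is given which replaces each validation point by an artificial one, so that the candidates are always run at the full sample size $n$. For every convex class of densities bounded away from zero and infinity, with minimax risk $M_n$, the smallest excess over the best candidate that can be guaranteed is of order $\min\{M_n,(M_n/n)^{1/2}\log K\}$. For a class of twice differentiable densities and fixed $K$, this is $n^{-9/10}$. For that class it is also shown that no constant multiplying the best risk restores the familiar remainder $n^{-1}\log K$, even up to powers of $\log n$.

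AMS Subject Classification: primary 62G07; secondary 62C20.

Key words and phrases: aggregation, cross-validation, density estimation, oracle inequality, smoothing parameter.

## 1. INTRODUCTION

A smoothing parameter chosen on a subsample is tuned to the wrong sample size. Marron (1987) made this the central issue of partitioned cross-validation. He reduced the noise of cross-validation by working on subsamples, and carried the answer to the full sample through the $n^{-1/5}$ law for the bandwidth. The error in that law is the bias of his method. He expected the idea to extend to other curve estimators.

For most estimators, however, no rescaling law is known. General theories of cross-validation avoid the difficulty by comparing the result with the best candidate trained on the reduced sample. The question studied here is how closely one can match the best candidate trained on the *whole* sample, when nothing is assumed about the candidates.

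Section 2 gives a method for this purpose. The sample is again partitioned, but the subsamples serve only to generate replacements for the validation points. Their error enters only the remainder of the resulting bound, under a square root.

Section 3 contains three results. The first is an oracle inequality for bounded positive densities. It gives asymptotic optimality, in terms of risk, for arbitrary candidates, provided that the best risk is not too small compared with that of a half-sample pilot estimator. The second determines the order of the unavoidable excess risk for every convex class of densities bounded away from zero and infinity. The third shows that even over a class of smooth densities, no oracle inequality for arbitrary full-sample candidates has a remainder of order $n^{-1}$ times a power of $\log(nK)$, whatever its leading constant.

Section 4 compares these results with earlier work and states what remains open. The proofs are in the Appendix.

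## 2. THE METHOD

Let $S=(X_1,\ldots,X_n)$, $n\ge2$, be a random sample from a density $f$ with respect to a probability measure $\mu$ on a standard Borel space. Write $\|\cdot\|$ for the norm of $L_2(\mu)$. The risk of an estimator is its Mean Integrated Squared Error,

$$R_n(\hat f,f)=E\|\hat f-f\|^2 .$$

Suppose that $f\le b$ for a known $b$, so that $b\geq1$. The candidates $\hat f_1,\ldots,\hat f_K$, $K\ge2$, are any measurable rules taking samples of size $n$ to functions with values in $[0,b]$. Truncation to this range never increases the risk. The candidates may, for example, be one algorithm at $K$ values of a smoothing parameter. The target is

$$R_n^*=\min_k R_n(\hat f_k,f).$$

A function $g$ is scored at a point $x$ as in least squares cross-validation,

$$CV(g,x)=\|g\|^2-2g(x).$$

Partition the positions $1,\ldots,n$ into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\tilde f$ be a pilot estimator, taking $\lfloor n/2\rfloor$ observations to a probability density. A *replacement step* acts on a sample $s$ as follows. Choose a position uniformly at random and remove its entry $x$. Compute $\tilde f$ from the first $\lfloor n/2\rfloor$ entries of the other half, and fill the vacant position with one draw from $\tilde f$.

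Fix an integer $r\ge1$ and a number $0<\epsilon\le1$, and put $\beta=\epsilon/(16b^2)$. Draw $\tau$ uniformly from $\{0,\ldots,r-1\}$. Starting from $S_0=S$, make $\tau$ successive replacement steps, and let the $j$-th remove $x_j$ and produce $S_j$. Then start from equal weights $w_k=1/K$, and for $j=\tau,\tau-1,\ldots,1$, in that order, form the probability vector

$$v_k\propto w_k\exp\{-\beta\, CV(\hat f_k(S_j),x_j)\}$$

and obtain new weights by one of two rules.

*Rule A.* With $z_k=-\log v_k$ and $y_k=z_k/(1+z_k/r)$, take $w_k\propto e^{-y_k}$.

*Rule B.* With $r=n$, take $w_k=(1-n^{-1})v_k+(nK)^{-1}$.

Both rules limit the evidence that can accumulate against a candidate. Rule A gives the optimal order. Rule B needs no choice of $r$, and costs at most a logarithmic factor.

The final weights are applied to the candidates computed from the original data. Define

$$\hat f_{MIX}=\sum_k w_k\hat f_k(S),\qquad \hat f_{SEL}=\hat f_{\hat k}(S),$$

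where $\hat k$ is drawn from $w$. Each candidate is run at most $r$ times.

## 3. ANALYSIS

Assume that:

(1) $0<f\le b$,

(2) the pilot risk $\chi=E\int(\tilde f-f)^2f^{-1}\,d\mu$ is finite.

**Theorem 1:** *Under (1) and (2), for any candidates,*

$$(1-\epsilon)R_n(\hat f_{SEL},f)+\epsilon R_n(\hat f_{MIX},f)\le R_n^*+\frac{16b^2}{\epsilon}\,\gamma, \tag{3.1}$$

*where*

$$\gamma=\frac{6(1+\log K)^2}{r}+\frac{r\chi}{n}\quad\text{for Rule A},$$

$$\gamma=(2+\log nK)\Big\{\frac1n+\Big(\frac{\chi}{n}\Big)^{1/2}\Big\}\quad\text{for Rule B}.$$

The two terms for Rule A form a trade-off. More replacement steps reduce the noise of validation, but increase the effect of the artificial points.

For Rule B, suppose that $b$ is fixed and

$$\log(nK)\{n^{-1}+(\chi/n)^{1/2}\}=o(R_n^*). \tag{3.2}$$

Then $\epsilon=1$ gives $R_n(\hat f_{MIX},f)\le(1+o(1))R_n^*$. The same holds for $\hat f_{SEL}$ if $\epsilon\to0$ slowly enough.

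When $f$ is bounded away from zero, condition (3.2) can be read in three ways.

First, the pilot $\tilde f\equiv1$ has bounded $\chi$, so it suffices that $R_n^*\gg n^{-1/2}\log(nK)$.

Second, let $\mathcal F_2$ be the class of densities on $[0,1]$ with $1/2\le f\le3/2$ and $|f''|\le1$. Its minimax risk is of order $n^{-4/5}$; see for example Yang and Barron (1999). With a pilot attaining this rate, it suffices that $R_n^*\gg n^{-9/10}\log(nK)$.

Third, if the candidates are also defined for smaller samples, they can supply the pilot. Train them on $\lfloor n/4\rfloor$ points and project them onto the densities bounded by $b$. Combine them on the rest of the half-sample by the method of Juditsky, Rigollet and Tsybakov (2008), which adds $O(n^{-1}\log K)$ to the best risk. It then suffices that

$$nR_n^*\gg\log(nK)\,\{nR^*_{\lfloor n/4\rfloor}+\log K\}^{1/2}.$$

Thus, apart from logarithms, optimality can fail only if discarding three quarters of the data squares the best risk, measured in units of $1/n$.

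The next question is whether any method can do better. For a class $\mathcal F$ and a constant $A\ge1$, define

$$\Delta_{n,K}(\mathcal F;A)=\sup_{\hat f_1,\ldots,\hat f_K}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\Big\{R_n(\hat f,f)-A\min_kR_n(\hat f_k,f)\Big\}.$$

The infimum is over all estimators, which may use complete knowledge of $\mathcal F$ and of the candidates. Let $M_n=\inf_{\hat f}\sup_{f\in\mathcal F}R_n(\hat f,f)$.

**Theorem 2:** *Let $\mathcal F$ be any convex class of densities with $0<a\le f\le b$. There are positive constants $c$ and $C$, depending only on $a$ and $b$, such that for all $n\ge2$ and $K\ge2$,*

$$c\min\{M_n,(M_n/n)^{1/2}\log K\}\le\Delta_{n,K}(\mathcal F;1)\le C\min\{M_n,(M_n/n)^{1/2}\log K\}.$$

The first term of the minimum is attained by ignoring the candidates. The second is attained by Rule A, with $r$ and the pilot chosen for the class. For $\mathcal F_2$ and fixed $K$,

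$$\Delta_{n,K}(\mathcal F_2;1)\asymp n^{-9/10}\asymp n^{-1/10}M_n. \tag{3.3}$$

The relative order $n^{-1/10}$ is the one found by Hall and Marron (1987) for the cross-validated bandwidth. Here it concerns the risk, and the worst case over candidates.

**Remark:** The lower bound on $f$ cannot simply be dropped. For the class of all densities on $[0,1]$ bounded by 2, $\Delta_{n,2}(\mathcal F;1)\ge1/8$ for every $n$.

Theorem 2 leaves open the possibility that the square root is only the cost of insisting on $A=1$. Indeed $(R/n)^{1/2}\le\delta R+1/(\delta n)$ for every $\delta>0$, so one might expect a remainder of order $1/n$ as soon as $A>1$. This is false.

**Theorem 3:** *Let $K\ge2$ and $1\le A\le K^{1/16}$ be fixed. For infinitely many $n$,*

$$\Delta_{n,K}(\mathcal F_2;A)>n^{-1}\exp\{(\log n)^{1/5}\}.$$

The second factor grows faster than every power of $\log n$. So for each leading constant, a fixed number of candidates rules out every polylogarithmic remainder. For leading constants close to one, two candidates suffice.

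## 4. COMPARISON WITH OTHER METHODS

Partitioned cross-validation has been developed for kernel estimators by Hall and Robinson (2009), Bhattacharya and Hart (2016), and Barreiro-Ures et al. (2021). These methods use the known order of the optimal bandwidth. The optimality theorem of Stone (1984) needs no such order, but also concerns kernel estimators. For that family Theorem 1 is not an improvement, since its purpose is to dispense with the form of the estimator.

For arbitrary candidates the standard approach is sample splitting. The remainder $n^{-1}\log K$, which is optimal for fixed functions (Tsybakov 2003), is then available. See Yang (2000), van der Vaart, Dudoit and van der Laan (2006), and Juditsky, Rigollet and Tsybakov (2008). The benchmark in these results is the risk at the training size. To pass from it to $(1+o(1))R_n^*$, one must assume that the best risks at the two sizes have ratio tending to one. Theorems 2 and 3 show that the change of benchmark has a real cost.

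Oracle inequalities without splitting are known for projection and affine estimators of a Gaussian mean (Leung and Barron 2006, Bellec 2018), and for Lipschitz estimators (Bellec and Zhang 2021). Baraud, Giraud and Huet (2014) allow arbitrary estimators, with a bound involving their distance from given linear spaces and the dimensions of those spaces. Bellec (2018) asked whether the price of aggregation increases when the same data are reused, and whether it depends on the complexity of the estimators. He showed that for affine estimators it does not. In the present setting, for arbitrary estimators, it does increase, and it is determined by the minimax risk of the class.

Several tools are borrowed. Hiding draws from a half-sample estimate among real observations, and bounding their visibility by $\chi/n$, is the shuffling argument for sample amplification of Axelrod et al. (2024). Feldman et al. (2026) apply sample amplification to the estimation of data-dependent probabilities. The analysis of one weight update follows mirror averaging, and Rule B is the fixed share rule of Herbster and Warmuth (1998). The additional point here is that the weights are the same random function of the sample before and after a replacement. Hence only one artificial point has to be hidden, however many are used.

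The lower bound in Theorem 2 adapts random coding near capacity (Polyanskiy, Poor and Verdú 2010) and the approximation of output distributions (Han and Verdú 1993). Theorem 3 iterates the bounds of Gallager (1965) and Arikan (1996). The iteration alternately adds independent entropies and removes a fixed amount, as in the recursion of Derrida and Retaux (2014).

The candidates in the lower bounds are specially constructed, so these bounds limit general guarantees and say nothing against any familiar estimator. The exact order of $\Delta_{n,K}(\mathcal F_2;A)$ for $A>1$ is not determined here. For $A\le K^{1/16}$, a gap remains between Theorem 3 and the upper bound (3.3).

## APPENDIX

**Proof of Theorem 1:**

*One update.* Let $g_1,\ldots,g_K$ take values in $[0,b]$, let $w$ be a probability vector, and put $\bar g=\sum w_jg_j$. Define

$$L(w,g)=(1-\epsilon)\sum_j w_j\|g_j-f\|^2+\epsilon\|\bar g-f\|^2=\|\bar g-f\|^2+(1-\epsilon)\sum_j w_j\|g_j-\bar g\|^2 .$$

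For $X\sim f$ let

$$D_j=CV(g_j,X)-CV(\bar g,X)=\langle g_j-\bar g,g_j+\bar g\rangle-2(g_j-\bar g)(X).$$

Then $|D_j|\le3b^2$, $ED_j^2\le16b^2\|g_j-\bar g\|^2$, and $\sum w_jED_j=\sum w_j\|g_j-\bar g\|^2$. By Jensen's inequality, and $e^u\le1+u+u^2$ for $u\le1$,

$$E\log\sum_jw_je^{-\beta D_j}\le-\beta(1-\epsilon)\sum_jw_j\|g_j-\bar g\|^2 .$$

Hence the updated weights $v_j\propto w_je^{-\beta D_j}$ satisfy, for each $k$,

$$E(-\log v_k)\le-\log w_k-\beta\{L(w,g)-\|g_k-f\|^2\}. \tag{A.1}$$

*One replacement.* Let a step applied to $S$ remove $x$ and produce $S'$. Given the position, $x$ has density $f$ and is independent of $S'$. The same is therefore true unconditionally. Let $\tilde f^{(i)}$ be the pilot used for position $i$. The law of $S'$ has density $1+T$ with respect to that of $S$, where

$$T(S)=n^{-1}\sum_{i=1}^n\{\tilde f^{(i)}(X_i)/f(X_i)-1\}.$$

Given one half, the terms belonging to the other are independent and centered. Each term has second moment $\chi$. Splitting the sum into its two halves gives

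$$ET=0,\qquad ET^2\le2\chi/n. \tag{A.2}$$

*The recursion.* Fix $k$. Let $W_t(s)$ be the random weight vector produced from a sample $s$ when $\tau=t$. Put

$$U_t(s)=-\log W_{t,k}(s),\qquad G_t(s)=\beta\{L(W_t(s),\hat f_\cdot(s))-\|\hat f_k(s)-f\|^2\}.$$

Note that $|G_t|\le1$. When the argument is omitted it is $S$. It suffices to prove $r^{-1}\sum_{t<r}EG_t\le\gamma$.

By construction, $W_{t+1}(S)$ comes from $W_t(S')$ by one update, with scores $CV(\hat f_j(S'),x)$, followed by Rule A or B. The point $x$ is independent of $(S',W_t(S'))$. With $z_k=-\log v_k$ for this update, (A.1) gives

$$Ez_k\le E\{U_t(S')-G_t(S')\}=E(U_t-G_t)+E\{(U_t-G_t)T\}. \tag{A.3}$$

*Rule B.* Here $U_{t+1}\le z_k+2/n$, and $U_t-G_t$ lies in an interval of length $2+\log nK$. By (A.2) and (A.3),

$$EG_t\le EU_t-EU_{t+1}+2/n+(2+\log nK)(\chi/n)^{1/2}.$$

Average over $t<n$, using $U_0=\log K$ and $U_n\ge0$.

*Rule A.* Put $\eta=1/r$ and $\Lambda=1+\log K$. We may assume $\eta\Lambda^2\le1/4$, since otherwise $\gamma>1$. For $y=z/(1+\eta z)$ we have

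$$z-y=\eta y^2/(1-\eta y)\ge\eta y^2 .$$

Also $1-e^{y-z}\le2\eta y^2$. This follows from the display if $\eta y\le1/2$, and otherwise the right side exceeds 1.

Let $Q=\sum_je^{-y_j}\ge1$, so that the new weights are $w_j=e^{-y_j}/Q$. Then

$$1-Q^{-1}=\sum_jw_j(1-e^{y_j-z_j})\le2\eta\sum_jw_j\{1+\log(1/w_j)\}^2\le2\eta\Lambda^2,$$

because $(1+\log u)^2$ is concave for $u\ge1$. Thus $\log Q\le4\eta\Lambda^2\le1$.

Let $Y_t$ be the last value of $y_k$ in the computation of $W_t(S)$, with $Y_0=\log K$. We have shown that

$$0\le U_t\le Y_t+1,\qquad U_{t+1}\le z_k-\eta Y_{t+1}^2+4\eta\Lambda^2 .$$

Moreover

$$|(U_t-G_t)T|\le(Y_t+2)|T|\le\eta Y_t^2+4\eta+T^2/(2\eta).$$

With $V_t=EU_t+\eta EY_t^2$, (A.2) and (A.3) now give

$$EG_t\le V_t-V_{t+1}+4\eta\Lambda^2+4\eta+r\chi/n .$$

Average over $t<r$, using $V_0\le\Lambda$, $V_r\ge0$ and $\Lambda+4\le2\Lambda^2$. ∎

**A Bayes inequality:** For a finitely supported measure $\nu$ on $\mathcal F$, with total mass $|\nu|$, let

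$$B_n(\nu)=\inf_{\hat f}\sum_g\nu(g)R_n(\hat f,g).$$

The infimum is attained by the posterior mean $m_\nu$. Taking $m_{\nu_1},\ldots,m_{\nu_K}$ as candidates shows that

$$B_n\Big(\sum_k\nu_k\Big)\le A\sum_kB_n(\nu_k)+\Delta_{n,K}(\mathcal F;A)\sum_k|\nu_k|. \tag{A.4}$$

All the lower bounds use this inequality.

**Proof of Theorem 2:** Assume $M_n>0$, the other case being trivial. Constants depend only on $a$ and $b$.

*Step 1: $M_n\le128M_{4n}$.* Fix $f_0\in\mathcal F$. A sample of size $4n$ from $(7f_0+f)/8\in\mathcal F$ is obtained by marking each position with probability $1/8$, drawing from $f$ at the marked positions and from $f_0$ elsewhere. With probability at least $1/2$ there are at most $n$ marks. Conditionally on this event, the sample can be simulated from $n$ observations from $f$, and the risk of an estimator $\hat g$ is at most doubled. Now estimate $f$ by $8\hat g-7f_0$.

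*Step 2: the upper bound.* The bound $M_n$ is immediate. As pilot take a nearly minimax estimator, projected onto the closure of $\mathcal F$. By Step 1,

$$\chi\le2M_{\lfloor n/2\rfloor}/a\le256M_n/a.$$

Apply Rule A with $\epsilon=1$ and $r=\lceil(n/M_n)^{1/2}\log K\rceil$, noting that $M_n\le b^2$.

*Step 3: a local prior.* We find a prior $\pi$, with finite support of squared diameter $D$, such that

$$D\le CM_n,\qquad B_n(\pi)\ge cM_n. \tag{A.5}$$

Estimators with values in $[0,b]$ form a weakly compact convex subset of $L_2(\mu^{n+1})$, on which each risk is convex and weakly lower semicontinuous. By the minimax theorem of Fan (1953), the minimax risk of any subclass is attained, and equals the supremum of the Bayes risks of its finitely supported priors. So by Step 1, some finite $\mathcal F_0\subset\mathcal F$ has minimax risk at least $M_n/256$ at sample size $4n$.

From $3n$ observations form three independent minimax estimates, with errors $e_1,e_2,e_3$. Let $\tilde g$ be a member of the closest pair. Its error is at most three times the median of the $e_i$, so

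$$E\|\tilde g-f\|^4\le81\sum_{i<j}Ee_i^2e_j^2\le243M_n^2 .$$

To the last $n$ observations apply a minimax estimator for $\{g\in\mathcal F_0:\|g-\tilde g\|\le\varrho\}$, with values in the convex hull of this set. If the set is empty, use $\tilde g$. The result is within $\varrho$ of $\tilde g$.

Let $M'$ be the largest minimax risk, at sample size $n$, among subsets of $\mathcal F_0$ of diameter at most $2\varrho$. On $\mathcal F_0$ the estimator just defined has risk at most

$$M'+4E\{\|\tilde g-f\|^2;\ \|\tilde g-f\|>\varrho\}\le M'+972M_n^2/\varrho^2 .$$

The choice $\varrho^2=512\cdot972M_n$ forces $M'\ge M_n/512$, which proves (A.5).

*Step 4: likelihood ratios.* For $g$ in the support of $\pi$, let $L_g$ be the likelihood of the sample under $g$, divided by its $\pi$-average. Put $\kappa_g=E_g\log L_g$ and $\xi_g=\log L_g-\kappa_g$.

Deleting $X_i$ changes $\log L_g$ by $\log\{g(X_i)/m(X_i)\}$, where $m$ is the posterior mean from the other observations. Under $g$, this change has second moment at most $ba^{-2}D$. The Efron–Stein inequality gives

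$$E_g\xi_g^2\le V:=nba^{-2}D .$$

*Step 5: random priors.* For real $t$ put $\omega_g=e^{-t-\kappa_g}$. Let $\nu_t(g)=\omega_gN_g$, where the $N_g$ are independent Poisson variables with means $\pi(g)/\omega_g$. Then $E\nu_t=\pi$, and the average of $K$ independent copies of $\nu_t$ has the law of $\nu_{t+\log K}$. With $F(t)=EB_n(\nu_t)$, (A.4) gives

$$F(t+\log K)\le F(t)+\Delta_{n,K}(\mathcal F;1). \tag{A.6}$$

Let $Z=\sum_g\nu_t(g)L_g$, which has mean one for each fixed sample. Let $s>0$.

First take $t=-2s$. The Poisson identity $E\{N\varphi(N)\}=EN\cdot E\varphi(N+1)$ gives

$$F(t)=\sum_g\pi(g)\,EE_g\|m_{\nu_t+\omega_g\delta_g}-g\|^2 .$$

The added atom has unnormalized posterior weight $\omega_gL_g=e^{2s+\xi_g}$. So the squared error is at most $D\min(1,Ze^{-2s-\xi_g})$, and by Chebyshev's inequality

$$F(-2s)\le D(e^{-s}+V/s^2). \tag{A.7}$$

Next take $t\ge2s$, and let $E_\pi$ refer to the marginal law of the sample under $\pi$. Decomposing the $\nu_t$-average risk of $m_\pi$ gives

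$$B_n(\pi)-F(t)=EE_\pi\{Z\|m_{\nu_t}-m_\pi\|^2\}\le D^{1/2}EE_\pi\|Z(m_{\nu_t}-m_\pi)\|.$$

Here

$$Z(m_{\nu_t}-m_\pi)=\sum_g\{\nu_t(g)-\pi(g)\}L_g(g-m_\pi),$$

and for a fixed sample the terms are independent and centered. The sum of those with $\xi_g\le s$ has mean squared norm at most

$$D\sum_{\xi_g\le s}\omega_g\pi(g)L_g^2\le De^{-s}.$$

The sum of the others has expected norm at most

$$2D^{1/2}\sum_g\pi(g)P_g(\xi_g>s)\le2D^{1/2}V/s^2 .$$

Hence

$$F(t)\ge B_n(\pi)-D(e^{-s/2}+2V/s^2),\qquad t\ge2s. \tag{A.8}$$

Take $s=C_1\max\{1,(nM_n)^{1/2}\}$ with $C_1$ large. By (A.5), (A.7) and (A.8), $F$ increases by at least $B_n(\pi)/2$ in $\lceil4s/\log K\rceil$ steps of length $\log K$ from $-2s$. Then (A.6) gives

$$\Delta_{n,K}(\mathcal F;1)\ge cM_n\min(1,s^{-1}\log K),$$

which implies the lower bound. ∎

**Proof of the Remark:** Identify $x$ with its first $n+2$ binary digits. For $w\in\{0,1\}^{n+2}$ with $w_1=1$, let $f_w(x)=1+(-1)^{w\cdot x}$. The functions $f_w-1$ are orthonormal. Under a uniform prior on any set of such $w$, the posterior is uniform on the $N$ members with $w\cdot X_i$ even for all $i$. The Bayes risk is $E(1-1/N)$.

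For the whole set there are $n$ consistent linear equations in $n+1$ unknowns, so $N\ge2$ and the risk is at least $1/2$. For a quarter of the set, each false $w$ survives with probability $2^{-n}$, so the risk is at most $E(N-1)/2\le1/4$. Apply (A.4) twice with $K=2$ and $A=1$. ∎

**Proof of Theorem 3:** The plan is to build a prior whose posterior entropy is small, yet falls appreciably over a very short range of sample sizes. The fall forces a large Bayes risk. The smallness means that a little side information removes most of that risk.

Fix a smooth $\psi\not\equiv0$, supported in $(0,1)$, with $\int\psi=0$ and $|\psi''|\le1$. For small $h$ put $\psi_h(x)=h^2\psi(x/h)$ and

$$\kappa=\tfrac12\int\{(1+\psi_h)^{1/2}-(1-\psi_h)^{1/2}\}^2\asymp h^5,\qquad \ell=\lceil2(\log\kappa^{-1})^{1/5}\rceil .$$

Throughout, $h$ is sufficiently small, so $\ell$ is sufficiently large.

A *scheme* consists of a length $d$ and a function $J$ on $\{-1,1\}^d$. Let $\theta$ be uniform on $\{-1,1\}^d$. At time $t$ one observes $J(\theta)$ and independent Poisson processes on $(0,h)$ with intensities $t(1+\theta_i\psi_h)$, $i\le d$.

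Let $p$ be the posterior distribution of $\theta$, with ordered values $p_1\ge p_2\ge\cdots$. Let $H(t)$ be its expected entropy. For $0<\rho\le1$ and integers $x\geq1$, define

$$\Gamma_\rho(p)=\Big(\sum_ip_i^{1/(1+\rho)}\Big)^{1+\rho},\qquad G_\rho(t)=E\Gamma_\rho(p),\qquad e(t,x)=E\sum_{i>x}p_i .$$

*Step 1: three facts.*

(a) $G_\rho(t)\ge1$ is nondecreasing in $\rho$. It is nonincreasing in $t$, by thinning and the concavity of $\Gamma_\rho$. Taking $P$ independent copies of a scheme multiplies $H$ and $\log G_\rho$ by $P$. Since $\rho^{-1}\log\Gamma_\rho$ is a Rényi entropy of order less than one,

$$e(t,1)\le H(t)\le\rho^{-1}\log G_\rho(t). \tag{A.9}$$

(b) An *$x$-refinement* adjoins to $J$ a function of $\theta$ with values in $\{1,\ldots,x\}$. Mark its quantities with a star. Trying all $x$ values turns a guess in the refined scheme into a list of $x$ guesses in the original one. So every $x$-refinement satisfies $e^*(t,1)\ge e(t,x)$.

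Now let the values of the new function be independent and uniform. For $0<\rho'\le\rho$, put $\alpha=1/(1+\rho)$ and

$$Z=\sum_{\theta'}\{p(\theta')/p(\theta)\}^\alpha,$$

where $\theta$ is the true value. Direct calculation gives $EZ^\rho=G_\rho(t)$. We claim that the average of $G^*_{\rho'}(t)-1$ over refinements is at most

$$\Phi(t,x):=E\min\{Z/x,(Z/x)^{\rho'}\}. \tag{A.10}$$

By Hölder's inequality, every probability vector $q$ satisfies

$$\Gamma_{\rho'}(q)\le\Big(\sum_iq_i^{1-\alpha\rho'}\Big)\Big(\sum_iq_i^\alpha\Big)^{\rho'}.$$

So $G^*_{\rho'}(t)\le E(Z^*)^{\rho'}$, where $Z^*$ retains those terms of $Z$ whose new label agrees with that of $\theta$. The average of $Z^*$ over refinements is at most $1+Z/x$. The claim follows from Jensen's inequality and $(1+v)^{\rho'}-1\le\min(v,v^{\rho'})$.

(c) For $0<\eta\le1-\rho$ and any integer $u\ge1$,

$$G_\rho(t)\le2(1+u)^\rho\Big\{1+\sum_{j=0}^{u-1}2^{j\rho}e(t,2^j)\Big\}+2^{1-u\eta}G_{\rho+\eta}(t). \tag{A.11}$$

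To see this, split $\sum p_i^\alpha$ at $i=2^u$. Hölder's inequality gives

$$\Big(\sum_{i\le2^u}p_i^\alpha\Big)^{1+\rho}\le(1+u)^\rho\sum_{i\le2^u}i^\rho p_i,$$

and for these $i$ we have $i^\rho\le1+\sum_{j<u}2^{j\rho}1\{i>2^j\}$. For the other terms, put $\alpha_+=1/(1+\rho+\eta)$ and apply $p_i\le2^{-u/\alpha_+}\Gamma_{\rho+\eta}(p)$ to the factor $p_i^{\alpha-\alpha_+}$. This gives

$$\Big(\sum_{i>2^u}p_i^\alpha\Big)^{1+\rho}\le2^{-u\eta}\Gamma_{\rho+\eta}(p).$$

Combining the two parts costs a factor of at most 2.

*Step 2: narrowing the interval.* Put

$$\eta=1/(16\ell),\qquad u=\lceil\ell^{7/2}\rceil,\qquad\rho_i=1/4-2i\eta .$$

We show by induction, for $i=0,\ldots,\ell$, that there are a scheme of length at most $e^{2iu}$, an interval $[t_0,t_1]\subset[1/\kappa,7/\kappa]$ of length $6\cdot2^{-i}/\kappa$, and a number $\lambda\in[e^{-u},1]$, such that

$$e(t_0,1)\ge\lambda,\qquad G_{\rho_i}(t_0)-1\le\ell^2\lambda,\qquad G_{\rho_i}(t_1)-1\le\lambda/16. \tag{A.12}$$

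For $i=0$ take $d=1$ and $J$ constant. Then $G_1(t)-1=2E(p_1p_2)^{1/2}$ is the Hellinger affinity of the two Poisson laws, which is $e^{-t\kappa}$. Also $e(t,1)\ge Ep_1p_2\ge e^{-2t\kappa}/4$. So (A.12) holds with $t_0=1/\kappa$, $t_1=7/\kappa$ and $\lambda=e^{-2}/4$.

Suppose (A.12) holds for some $i<\ell$. Put $\rho=\rho_i-\eta\in[1/8,1/4]$ and $\rho'=\rho-\eta=\rho_{i+1}$. By (A.9) and (A.12), $\log G_\rho$ falls by at least $\lambda/16$ over $[t_0,t_1]$. It therefore falls by at least $\lambda/32$ over one of the two halves, say $[s_0,s_1]$.

Pass to $P=\lceil200\lambda^{-1}\log\ell\rceil\le e^{2u}$ independent copies. For the product scheme,

$$Q:=G_\rho(s_0)/G_\rho(s_1)\ge\ell^6,\qquad \log G_{\rho+\eta}(s_0)\le400\ell^2\log\ell .$$

In particular $G_\rho(s_0)\ge\ell^6$ and $2^{-u\eta}G_{\rho+\eta}(s_0)\le1$. So (A.11) yields

$$\sum_{j<u}2^{j\rho}e(s_0,2^j)\ge G_\rho(s_0)/(4u^{1/4}). \tag{A.13}$$

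On the other hand, summing separately over $2^j\le Z$ and $2^j>Z$ gives

$$\sum_{j\ge0}2^{j\rho}\Phi(t,2^j)\le\Big(\frac1{1-2^{-\eta}}+\frac1{1-2^{\rho-1}}\Big)G_\rho(t)\le C\ell\,G_\rho(t),$$

where $C$ denotes an absolute constant. Consequently

$$\sum_{j<u}2^{j\rho}\{\Phi(s_0,2^j)+Q\Phi(s_1,2^j)+2^{-u}\}\le C\ell\,G_\rho(s_0). \tag{A.14}$$

Since $\ell u^{1/4}=o(\ell^2)$, comparison of (A.13) and (A.14) gives an $x=2^j$ for which

$$\Phi(s_0,x)+Q\Phi(s_1,x)+2^{-u}\le\ell^2\lambda',\qquad\text{where }\lambda'=e(s_0,x).$$

Thus $\lambda'\ge2^{-u}\ell^{-2}\ge e^{-u}$. By (b), some $x$-refinement satisfies

$$\{G^*_{\rho'}(s_0)-1\}+Q\{G^*_{\rho'}(s_1)-1\}\le\ell^2\lambda',\qquad e^*(s_0,1)\ge\lambda'.$$

As $Q\ge\ell^6$, this is (A.12) for $i+1$, on the interval $[s_0,s_1]$.

*Step 3: the final scheme.* At $i=\ell$ we have $\rho_\ell=1/8$, so (A.9) and (A.12) give $H(t_0)-H(t_1)\ge\lambda/2$. Take $\lceil1/(\ell^2\lambda)\rceil$ independent copies. The resulting scheme satisfies

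$$H(t_0)-H(t_1)\ge1/(2\ell^2),\qquad G_{1/8}(t_0)\le6\ell^2. \tag{A.15}$$

Let $q$ be the least integer for which $x=K^q$ satisfies $x^{1/16}\ge600\ell^4$. Apply (b) with $\rho=\rho'=1/8$, and then (A.9). Some $x$-refinement has

$$H^*(t_0)\le8x^{-1/8}G_{1/8}(t_0)\le50\ell^2x^{-1/8}. \tag{A.16}$$

The length of the scheme satisfies $\log d=O(\ell^{9/2})=o(\log h^{-1})$. So $d\le1/h$, and the functions

$$f_\theta(y)=1+\sum_{i=1}^d\theta_i\psi_h\{y-(i-1)h\}$$

belong to $\mathcal F_2$. Observing the $d$ processes at time $t$ is equivalent to observing a sample from $f_\theta$ whose size $N_t$ is Poisson with mean $t$, independently of $\theta$.

*Step 4: from entropy to risk.* Let $H_n$ and $B_n$ be the expected posterior entropy and the Bayes risk, given $J(\theta)$ and $n$ observations. The difference $H_n-H_{n+1}$ is the expected Kullback–Leibler divergence of $f_\theta$ from its posterior mean. Both functions lie in $[1/2,3/2]$, so

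$$B_n/3\le H_n-H_{n+1}\le B_n .$$

Also $-dH(t)/dt=E(H_{N_t}-H_{N_t+1})$. The same statements hold for the refinement. By (A.15) and (A.16),

$$\int_{t_0}^{t_1}EB_{N_t}\,dt\ge\frac1{2\ell^2},\qquad\int_{t_0}^{t_1}EB^*_{N_t}\,dt\le150\ell^2x^{-1/8}. \tag{A.17}$$

Suppose the theorem false, so that

$$\Delta_{n,K}(\mathcal F_2;A)\le\delta_n:=n^{-1}\exp\{(\log n)^{1/5}\}$$

for all $n\ge n_0$. For $n<n_0$ set $\delta_n=1$, which bounds every Bayes risk. Reveal the new label one base-$K$ digit at a time. At each stage apply (A.4) within each cell determined by the information already revealed, and sum over the cells. This gives, for every $n$,

$$B_n\le A^q(B_n^*+q\delta_n)\le x^{1/16}(B_n^*+q\delta_n).$$

For $t\ge1/\kappa$, the Poisson lower tail bound and the definition of $\ell$ give $E\delta_{N_t}\le C\kappa e^{\ell/2}$. Moreover $qx^{1/16}=O(\ell^5)$ and $t_1-t_0=6\cdot2^{-\ell}/\kappa$. Take $n=N_t$, average, and integrate over $[t_0,t_1]$. By (A.17) and the choice of $q$,

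$$\frac1{2\ell^2}\le\frac1{4\ell^2}+O(\ell^5\,2^{-\ell}e^{\ell/2}).$$

Since $\log2>1/2$, this is impossible as $h\to0$. ∎

## REFERENCES

Arikan, E. (1996), "An inequality on guessing and its application to sequential decoding," *IEEE Transactions on Information Theory*, 42, 99–105.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024), "On the statistical complexity of sample amplification," *Annals of Statistics*, 52, 2767–2790.

Baraud, Y., Giraud, C. and Huet, S. (2014), "Estimator selection in the Gaussian setting," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 1092–1119.

Barreiro-Ures, D., Cao, R., Francisco-Fernández, M. and Hart, J. D. (2021), "Bagging cross-validated bandwidths with application to big data," *Biometrika*, 108, 981–988.

Bellec, P. C. (2018), "Optimal bounds for aggregation of affine estimators," *Annals of Statistics*, 46, 30–59.

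Bellec, P. C. and Zhang, C.-H. (2021), "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Annals of Statistics*, 49, 1864–1903.

Bhattacharya, A. and Hart, J. D. (2016), "Partitioned cross-validation for divide-and-conquer density estimation," arXiv:1609.00065.

Derrida, B. and Retaux, M. (2014), "The depinning transition in presence of disorder: a toy model," *Journal of Statistical Physics*, 156, 268–290.

Fan, K. (1953), "Minimax theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Feldman, V., Kale, S., Majid, M. and Talwar, K. (2026), "Data-dependent probability estimation via sample amplification," arXiv:2611.28399.

Gallager, R. G. (1965), "A simple derivation of the coding theorem and some applications," *IEEE Transactions on Information Theory*, 11, 3–18.

Hall, P. and Marron, J. S. (1987), "Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation," *Probability Theory and Related Fields*, 74, 567–581.

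Hall, P. and Robinson, A. P. (2009), "Reducing variability of crossvalidation for smoothing-parameter choice," *Biometrika*, 96, 175–186.

Han, T. S. and Verdú, S. (1993), "Approximation theory of output statistics," *IEEE Transactions on Information Theory*, 39, 752–772.

Herbster, M. and Warmuth, M. K. (1998), "Tracking the best expert," *Machine Learning*, 32, 151–178.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008), "Learning by mirror averaging," *Annals of Statistics*, 36, 2183–2206.

Leung, G. and Barron, A. R. (2006), "Information theory and mixing least-squares regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Marron, J. S. (1987), "Partitioned cross-validation," *Econometric Reviews*, 6, 271–283.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010), "Channel coding rate in the finite blocklength regime," *IEEE Transactions on Information Theory*, 56, 2307–2359.

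Stone, C. J. (1984), "An asymptotically optimal window selection rule for kernel density estimates," *Annals of Statistics*, 12, 1285–1297.

Tsybakov, A. B. (2003), "Optimal rates of aggregation," in *Learning Theory and Kernel Machines*, Springer, 303–313.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006), "Oracle inequalities for multi-fold cross validation," *Statistics and Decisions*, 24, 351–371.

Yang, Y. (2000), "Mixing strategies for density estimation," *Annals of Statistics*, 28, 75–87.

Yang, Y. and Barron, A. R. (1999), "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 27, 1564–1599.
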